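\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.75cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hF}{\widehat{F}}
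\newcommand{\hq}{\widehat{q}}
\newcommand{\hDelta}{\widehat{\Delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Metric Learning Reduces to Regression\\ When Items Are Reused}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear metrics are often learned from triplet queries, which ask which of two items is closer to a third. Efficient algorithms with guarantees exist when the features are fixed, as in a reproducing kernel Hilbert space. For neural networks, the existing bounds concern a minimizer that one does not know how to compute. We show that for \emph{every} class of bounded Hilbert space metrics, of any embedding dimension, agnostic learning from triplets reduces in polynomial time to scalar regression on single items. Given $m$ random triplets from a pool of $N$ items, and enough unlabeled items, the excess risk on unseen items is $O(\rho_N+\sqrt{N/m})$, where $\rho_N$ is the Rademacher rate of the regression class. The second term grows with the pool, and we prove that it must. For $m\ge N\log N$, the rate is optimal among algorithms that make polynomially many regression calls. If every triplet uses fresh items, no number of triplets suffices for such algorithms. As an application, two-layer quadratic Siamese networks on $\R^d$ with normalized outputs can be learned to constant accuracy in polynomial time from $O(d\log d)$ pooled triplets, whereas $d^{2-o(1)}$ fresh triplets are required if noisy 4-XOR is hard.
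\end{abstract}

\section{Introduction}

Image retrieval, recommendation and the study of perception all need a distance that reflects how people compare objects. Relative judgments are easier to give than numerical ones, so this distance is commonly learned from triplets. A respondent sees a head item $x_h$ and two alternates $x_i,x_j$, and reports a noisy version of
\[
\mathrm{sign}\big(\|F(x_h)-F(x_i)\|^2-\|F(x_h)-F(x_j)\|^2\big),
\]
where $F$ is an unknown embedding. The case of linear $F$ is well understood \cite{JMN17}. Tatli, Chen, Mason, Nowak and Vinayak \cite{TCM25} treated $F=L\phi$, where $\phi$ is the feature map of a reproducing kernel Hilbert space (RKHS) and $L^\dagger L$ has bounded Schatten norm. They proved excess risk bounds, attained them with a convex program, and proposed neural networks as the next case to understand.

A basic obstacle in that case is computation. Suppose that we can already train our network on ordinary regression problems. It does not follow that we can learn a metric with it. The embedding is vector valued, it enters the loss quadratically, and a label is attached to three items jointly. In particular, a label can be independent of each of the three items taken alone.

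There is also a gap between this theory and the way data are collected. The analysis in \cite{TCM25} draws three fresh items for every triplet. The Food-100 data \cite{WKB14} used in the same paper have about $190{,}000$ triplets on only $100$ items. Such reuse is normally treated as a defect, because it makes the triplets dependent. We show that reuse is what removes the computational obstacle.

\textbf{Our Contributions:}
\begin{itemize}
\item We give a polynomial-time reduction from metric learning to scalar regression (Theorem~\ref{thm:upper}). It applies to every class of bounded embeddings and makes no assumption on the labels. For excess risk $\varepsilon$, the pool needs only as many items as the Rademacher bound for one regression problem, and each item is used in $O(\varepsilon^{-2})$ triplets on average.
\item We prove a matching lower bound for all algorithms that reach the class through a regression oracle (Theorem~\ref{thm:lower}). With too few triplets \emph{per item}, exponentially many oracle calls are needed, however large the total number of triplets is.
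\item We apply the reduction to two-layer quadratic networks, where the oracle is an eigenvector computation. This gives a polynomial-time algorithm whose number of triplets is nearly linear in the input dimension. Under an average-case hardness assumption, fresh triplets require a nearly quadratic number (Theorem~\ref{thm:net}).
\end{itemize}

\subsection{Related Works}

For a fixed set of items without features, the number of triplets needed was studied in \cite{JJN16,AAE24}. Arvanitakis et al.\ \cite{ACL26} recently showed that the VC dimension of triplets on $N$ items with margin $\varepsilon$ is of order $N/\varepsilon^2$. These results do not address unseen items. Bounds for unseen items and neural networks appear in \cite{HXM19,LYY23,ZWZ24}. Tuples subsampled from a pool were analyzed by Cl\'emen\c{c}on et al.\ \cite{CCB16} and by Hieu and Ledent \cite{HL25}. These generalization bounds do not show how to minimize the empirical risk over a general nonlinear class. To our knowledge, no earlier work gives a general reduction to regression or shows that such a reduction needs reuse.

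Embedding the training items and then regressing the coordinates on the features is a known heuristic \cite{ZLS16}. Carreira-Perpi\~n\'an and Vladymyrov \cite{CV15} alternate these two steps on a nonconvex objective. Our algorithm also alternates, but it regresses \emph{distances to sample items}, which makes the problem convex. Boosting over rank-one metrics \cite{SKW12} is another convex approach. For nonlinear features, each of its steps would have to maximize a quadratic form over the function class, which is not a regression problem.

We use several earlier ideas. Controlling a function of several items by fixing all but one of them appears in Livni and Mansour \cite{LM19} and Coregliano and Malliaris \cite{CM24}. Our use of Grothendieck's inequality follows Srebro and Shraibman \cite{SS05}. The optimization method is Frank--Wolfe \cite{Jag13}, and the formula for new items is a truncated form of landmark multidimensional scaling \cite{dST04}. The lower bound is in the spirit of the oracle bounds of Hazan and Koren \cite{HK16}. Its threshold has the same scaling as that of community detection with edge labels \cite{HLM12}, and its proof uses an argument of Bauerschmidt and Bodineau \cite{BB19}. Deriving sample lower bounds for efficient learners from random constraint satisfaction follows \cite{DLS13,BM16}.

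\section{Problem Setting}

Items are drawn independently from a distribution $\mu$ on a set $\cX$. A triplet $(x_h,x_i,x_j)$ receives the label $y=1$ with probability $\eta(x_h,x_i,x_j)$, and $y=-1$ otherwise. Labels are independent given the triplets, and $\eta$ is arbitrary. The letters $C,c$ denote positive absolute constants that may change between occurrences. We assume that all suprema below are measurable.

\textbf{Metrics:} A \emph{Hilbertian metric} is specified by a map $F$ from $\cX$ to a Hilbert space and a function $q\ge\|F\|^2$. We work with its squared distance
\begin{equation}\label{eq:metric}
D(x,x')=q(x)+q(x')-2\ip{F(x)}{F(x')}.
\end{equation}
Taking $q=\|F\|^2$ gives $\|F(x)-F(x')\|^2$, which covers kernelized metrics and Siamese networks. Taking $q\equiv1$ gives inner product similarity. In general, \eqref{eq:metric} is the squared Euclidean distance between two distinct objects when each has one additional coordinate of its own, of length $(q-\|F\|^2)^{1/2}$. This is the extended Euclidean model of psychometrics \cite{WC89}. We call the metric \emph{bounded} if $q\le1$, in which case $0\le D\le4$. Throughout, $\cM$ is a class of bounded Hilbertian metrics.

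For a convex and $\alpha$-Lipschitz loss $\ell:\R\to\R_{\ge0}$, the true risk is
\[
R(D)=\E\,\ell\big(y\,(D(x_h,x_i)-D(x_h,x_j))\big),\qquad (x_h,x_i,x_j)\sim\mu^3,
\]
as in \cite{TCM25}. We call $D(x_h,x_i)-D(x_h,x_j)$ the \emph{margin} of the triplet, and $R(D)-\inf_{\cM}R$ the \emph{excess risk}. A bound $q\le B^2$ is handled by rescaling, which replaces $\alpha$ with $\alpha B^2$.

\textbf{Sampling:} In the \emph{fresh design}, each of $m$ triplets consists of three newly drawn items. In the \emph{pooled design}, we draw $N\ge3$ items $x_1,\dots,x_N$, draw $m$ index triples $(h_t,i_t,j_t)$ independently and uniformly from $[N]^3$, and observe their labels $y_t$. The learner may also draw unlabeled items $x_{N+1},\dots,x_n$. In both designs, the risk is measured on new items.

\textbf{Regression:} A \emph{slice} of $\cM$ is a scalar function $x\mapsto D(x,z)$ with $D\in\cM$ and $z\in\cX$. For a Siamese network, a slice is a single copy of the network followed by one scalar output unit. Let $\cG$ be a class of functions $\cX\to[-G,G]$, where $G\ge1$. A \emph{regression oracle} for $\cM$ takes points $z_1,\dots,z_k$ and real weights $w_1,\dots,w_k$, and returns $g\in\cG$ with
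\begin{equation}\label{eq:oracle}
\sum_a w_a\,g(z_a)\ \ge\ \sum_a w_a\,D(z_a,z)\qquad\text{for all }D\in\cM,\ z\in\cX .
\end{equation}
The class $\cG$ may be the class of slices, or a larger one that is easier to fit. With independent uniform signs $\epsilon_a$, define its rate
\[
\rho_k=\E\sup_{g\in\cG}\Big|\frac1k\sum_{a=1}^k\epsilon_a g(x_a)\Big|+\frac1{\sqrt k}+\frac Gk .
\]

\begin{remark}\label{rem:oracle}
The oracle need not be exact. After merging repeated points, an error $\varepsilon_0\sum_a|w_a|$ in \eqref{eq:oracle} can be removed by perturbing $g$ by at most $\varepsilon_0$. Including such perturbations in $\cG$ raises $\rho_k$ by at most $2\varepsilon_0$. In particular, least squares over a class containing the slices suffices, since fitting the targets $Tw_a$ maximizes the left side of \eqref{eq:oracle} up to $kG^2/(2T)$.
\end{remark}

We ask three questions.
\begin{enumerate}
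\item Is a regression oracle enough to learn the metric efficiently?
\item Among how many items should a budget of $m$ triplets be divided?
\item Does the sampling design affect what can be learned in polynomial time for a concrete class?
\end{enumerate}
Section~\ref{sec:main} answers the first two, using the algorithm of Section~\ref{sec:alg}. Section~\ref{sec:net} answers the third.

\section{Metric Learning by Regression}\label{sec:main}

\subsection{Theoretical Guarantees for the Reduction}

\begin{theorem}\label{thm:upper}
Let $\cM$ be any class of bounded Hilbertian metrics with a regression oracle. Consider the pooled design with $n\ge N$ items in total, and let $\gamma$ satisfy
\begin{equation}\label{eq:gamma}
\rho_n+G\sqrt{\frac{\log n}{n}}\le\gamma\le1 .
\end{equation}
The algorithm of Section~\ref{sec:alg} makes $n^3$ oracle calls and solves $n^2+1$ convex programs over $n\times n$ positive semidefinite matrices. It returns a Hilbertian metric $\hD$ on all of $\cX$, whose map $\hF$ has dimension at most $1/\gamma$, such that
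\[
\E R(\hD)-\inf_{D\in\cM}R(D)\ \le\ C\alpha\left(\rho_N+\sqrt{\frac Nm}+\sqrt\gamma\right).
\]
\end{theorem}

To interpret the bound, choose $N$ with $\rho_N\le\varepsilon$. This is the usual Rademacher sample size for one scalar problem over $\cG$. Take $m=N/\varepsilon^2$ triplets, and enough unlabeled items for $\gamma=\varepsilon^2$. The excess risk is then $O(\alpha\varepsilon)$. The class $\cM$ enters only through its scalar slices, and its embeddings may be infinite dimensional. Without unlabeled items, the theorem applies with $n=N$, at the slower rate given by the last term.

\subsection{Reuse of Items Is Necessary}

For fixed $m$, the bound in Theorem~\ref{thm:upper} eventually gets worse as the pool grows. The next theorem shows that this is true of every efficient reduction.

\begin{theorem}\label{thm:lower}
Let $\ell$ be the hinge loss, and let $\kappa\ge1$, $N\ge3$ and $m\ge1$. There is a finite set $\cX$ with uniform distribution $\mu$, and a family of problems, each consisting of $\eta$, $\cM$ and a regression oracle, with $G=2\sqrt\kappa$ and $\rho_k\le6\sqrt{\kappa/k}$ for all $k$, such that the following holds. Consider any randomized learner that knows $\mu$ and the family, calls the oracle at most $e^{\kappa/8}/32$ times, and outputs an arbitrary real-valued margin function.
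\begin{enumerate}
\item[(a)] In the pooled design, its expected excess risk on some problem in the family is at least
\[
c\,\min\left\{1,\ \sqrt{\frac\kappa N}+\sqrt{\frac{N}{m+N\log N}}\right\}.
\]
\item[(b)] In the fresh design, its expected excess risk on some problem is at least $c$, regardless of $m$.
\end{enumerate}
\end{theorem}

The parameter $\kappa$ plays the role of the dimension of the regression class. Suppose that $C\log N\le\kappa\le N$ and $m\ge N\log N$. For problems with these bounds on $G$ and $\rho_k$, Theorem~\ref{thm:upper} applies with $\gamma=\kappa/N$ and $n$ polynomial in $N$. The two theorems then determine the best worst-case excess risk of an oracle-efficient learner:
\[
\Theta\left(\sqrt{\frac\kappa N}+\sqrt{\frac Nm}\right).
\]
The terms balance at $N\asymp\sqrt{\kappa m}$. Thus the pool should grow like the square root of the triplet budget.

\section{Implementation}\label{sec:alg}

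Throughout this section, we assume the hypotheses of Theorem~\ref{thm:upper}. For an $n\times n$ matrix $\Db$, define
\[
\hR(\Db)=\frac1m\sum_{t=1}^m\ell\big(y_t(\Db_{h_ti_t}-\Db_{h_tj_t})\big),\qquad
R_k(\Db)=\frac1{k^3}\sum_{h,i,j\le k}\lambda(x_h,x_i,x_j;\Db_{hi}-\Db_{hj}),
\]
where $\lambda(\,\cdot\,;u)=\eta(\cdot)\ell(u)+(1-\eta(\cdot))\ell(-u)$. The first is the empirical risk. The second is the risk over all triplets among the first $k$ items.

\subsection{Learning Distances on the Sample}

The squared distance matrix of a member of $\cM$ has two properties. First, it lies in the compact convex set
\[
\cE=\big\{\Db:\ \Db_{ab}=q_a+q_b-2\Kb_{ab},\ \ \Kb\succeq0,\ \ \Kb_{aa}\le q_a\le1\ \text{ for }a,b\in[n]\big\}.
\]
Second, each column is a slice. We keep the first property and ask that each column be close to a convex combination of functions in $\cG$. We drop the requirement that different columns come from the same member of $\cM$.

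Put $\nu_a=\frac1{2N}\mathbf 1\{a\le N\}+\frac1{2n}$ and $\|\Ub\|_\nu^2=\sum_{a,b}\nu_a\nu_b\Ub_{ab}^2$. For a matrix $\Wb$, let $\Db(\Wb)$ be the solution of the convex program
\begin{equation}\tag{P}\label{eq:P}
\min_{\Db\in\cE}\quad\hR(\Db)+\frac{\alpha n}{2}\|\Db-\Wb\|_\nu^2 .
\end{equation}
The algorithm maintains functions $g_1,\dots,g_n$, initially zero, and the matrix $\Wb_{ab}=g_b(x_a)$. For $s=0,\dots,n^2-1$, it performs these steps:
\begin{enumerate}
\item Compute $\Db=\Db(\Wb)$.
\item For each $b\in[n]$, call the oracle on $x_1,\dots,x_n$ with weights $w_a=\nu_a(\Db_{ab}-\Wb_{ab})$. Let $f_b$ be the answer.
\item For each $b\in[n]$, replace $g_b$ by $(1-\beta_s)g_b+\beta_sf_b$, where $\beta_s=2/(s+2)$.
\end{enumerate}
It then computes $\Db=\Db(\Wb)$ once more. In the statements below, $\Db$, $\Wb$ and $g_b$ are the final values.

\begin{prop}\label{prop:opt}
For every $D^*\in\cM$, with $\Db^*_{ab}=D^*(x_a,x_b)$,
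\[
\hR(\Db)\le\hR(\Db^*)+\frac{8\alpha G^2}{n},\qquad \|\Db-\Wb\|_\nu^2\le\frac{32}{n}.
\]
\end{prop}

Although the relaxation fits $n$ unrelated functions, it generalizes at the rate of a single one.

\begin{prop}\label{prop:gen}
$\E[R_n(\Db)-\hR(\Db)]\le C\alpha\big(\rho_N+\rho_n+\sqrt{N/m}\big)$.
\end{prop}

\subsection{Extending the Metric to Unseen Items}

The value $g_b(x)$ estimates the squared distance from any item $x$ to $x_b$. We locate $x$ from these estimates.
\begin{enumerate}
\item Factor the final $\Kb$ as $\Kb_{ab}=\ip{v_a}{v_b}$, and let $\bar v=\frac1n\sum_av_a$. Replace each pair $(v_a,q_a)$ by $(v_a-\bar v,\ q_a-2\ip{v_a}{\bar v}+\|\bar v\|^2)$. This does not change $\Db$.
\item Form $\Sigma=\frac1n\sum_av_av_a^T$. Let $\Sigma^+$ equal $\Sigma^{-1}$ on the eigenspaces with eigenvalue at least $\gamma$, and zero on the others.
\item Define
\[
\hq(x)=\frac1n\sum_b\big(g_b(x)-q_b\big),\qquad
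\hF(x)=-\frac1{2n}\sum_b\big(g_b(x)-q_b\big)\Sigma^+v_b .
\]
\item Return the metric $\hD$ given by \eqref{eq:metric} with $F=\hF$ and $q=\hq+5G+7G^2/\gamma$.
\end{enumerate}
The constant added in the last step does not affect any margin.

\begin{prop}\label{prop:ext}
$\hD$ is a Hilbertian metric, $\hF$ takes values in a space of dimension at most $1/\gamma$, and $\E[R(\hD)-R_n(\Db)]\le C\alpha\sqrt\gamma$.
\end{prop}

\section{Application: Two-Layer Siamese Networks}\label{sec:net}

Let $\cX\subset\{x\in\R^d:\|x\|^2\le d\}$, and let $\mu$ be any distribution on $\cX$ with $\E xx^T\preceq I$. For $\Lambda\ge1$, consider the networks
\[
F(x)=c_0+\sum_{j\ge1} c_j\ip{u_j}{x}^2,\qquad \|c_0\|+\sum_{j\ge1}\|c_j\|\,\|u_j\|^2\le\Lambda,\qquad \sup_{x\in\cX}\|F(x)\|\le1 .
\]
Both layers are unknown. The width and the dimension of the output weights $c_j$ are arbitrary. Let $\cM_\Lambda$ consist of the metrics $D(x,x')=2-2\ip{F(x)}{F(x')}$. For a network with unit-norm outputs, this equals $\|F(x)-F(x')\|^2$.

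The lower bound below uses the following form of the noisy XOR assumption. See \cite{Ale03,BM16} for assumptions of this type, and \cite{KMO17} for sum-of-squares evidence.

\begin{assumption}[Noisy 4-XOR]\label{ass:xor}
Let $\sigma\in\{\pm1\}^d$ be uniform. A planted sample consists of independent uniform indices $a_1,\dots,a_4\in[d]$ and a sign with conditional mean $\frac12\sigma_{a_1}\sigma_{a_2}\sigma_{a_3}\sigma_{a_4}$. In a null sample, the sign is independent and uniform. For every $\delta>0$, no polynomial-time algorithm distinguishes $d^{2-\delta}$ planted samples from as many null samples with constant advantage.
\end{assumption}

\begin{theorem}\label{thm:net}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\ell$ be the hinge or logistic loss, and let $0<\varepsilon\le1$. In the pooled design, an algorithm running in time polynomial in $d$, $\Lambda$ and $1/\varepsilon$ has expected excess risk at most $\varepsilon$ over $\cM_\Lambda$ with
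\[
N=O\big(\Lambda^2\varepsilon^{-2}d\log 2d\big),\qquad m=O\big(\Lambda^2\varepsilon^{-4}d\log 2d\big),
\]
and polynomially many unlabeled items.
\item[(b)] Under Assumption~\ref{ass:xor}, for every $\delta>0$, no polynomial-time learner guarantees expected excess hinge risk at most $1/8$ over $\cM_2$ from $d^{2-\delta}$ fresh triplets. This holds even if $\mu$ is known and the learner may output any margin function computable in polynomial time.
\end{enumerate}
\end{theorem}

Part (a) needs neither an oracle nor a hardness assumption. Part (b) applies in particular to the convex program of \cite{TCM25}, run on fresh triplets with any efficiently computable kernel.

\section{Conclusions and Future Work}

Any class of bounded embeddings whose slices can be fitted by regression can also be learned from triplets, provided that items are reused. For $m\ge N\log N$, we determined the amount of reuse that an efficient reduction needs, up to a constant factor.

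The results have several limits. For a general deep network, the oracle remains an assumption. The output is a Hilbertian metric, but it need not belong to $\cM$. The running time is a large polynomial, and the optimal rate uses unlabeled items. It would be useful to attain that rate from the pool alone, and to learn whether gradient descent on a Siamese network benefits from reuse in the same way.

\appendix

\section{Proofs}

We use symmetrization, contraction, the maximal inequality for finite classes and the bounded differences inequalities in their standard forms \cite{BLM13}. We also use the following results.
\begin{itemize}
\item \emph{Grothendieck's inequality} \cite{Pis12}. For a real matrix $A$ and vectors $u_a,u'_b$ in the unit ball of a Hilbert space, $\sum A_{ab}\ip{u_a}{u_b'}\le2\max_{s_a,s'_b\in\{\pm1\}}\sum A_{ab}s_as_b'$.
\item \emph{Gaussian matrices} \cite[Theorem 3.1]{BvH16}. An $N\times N$ matrix with independent centered Gaussian entries of variances $n_{ab}$ has expected operator norm at most
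\begin{equation}\label{eq:bvh}
C\Big(\max_a\sum_bn_{ab}+\max_b\sum_an_{ab}+\log N\cdot\max_{a,b}n_{ab}\Big)^{1/2}.
\end{equation}
\item \emph{The Brascamp--Lieb inequality} \cite{BL76}. If $\xi$ has density proportional to $e^{-V}$, with $V$ smooth and $\nabla^2V\succeq I/2$, then $\mathrm{Var}\,\varphi(\xi)\le2\E\|\nabla\varphi(\xi)\|^2$ for smooth Lipschitz $\varphi$.
\item \emph{Matrix Bernstein} \cite[Theorem 6.1.1]{Tro15}. For independent centered symmetric $d\times d$ matrices $A_a$ of norm at most $L$, we have $\E\|\sum A_a\|\le(2\|\sum\E A_a^2\|\log2d)^{1/2}+\frac L3\log2d$.
\end{itemize}

Let $\cC$ be the convex hull of $\cG\cup(-\cG)\cup\{1,-1\}$. Its members are bounded by $G$, and its Rademacher complexity on $k$ items is at most $\rho_k$. Each $g_b$ lies in $\cC$, and $r\cC+r'\cC\subset(r+r')\cC$ for $r,r'\ge0$. Write $\mu_k$ for the empirical measure of $x_1,\dots,x_k$. Condition \eqref{eq:gamma} implies
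\begin{equation}\label{eq:basic}
n^{-1/2}\le Gn^{-1/2}\le\gamma\le1 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:opt}}

Let $\Psi(\Wb)$ be the optimal value of \eqref{eq:P}. This is the Moreau envelope of a closed convex function. Hence it is convex and differentiable, and its gradient for the inner product $\ip{\cdot}{\cdot}_\nu$ is $\alpha n(\Wb-\Db(\Wb))$, which is $\alpha n$-Lipschitz. Since $\Db^*\in\cE$, we have $\Psi(\Db^*)\le\hR(\Db^*)$.

Consider iteration $s$, with current matrix $\Wb$, and put $\Vb_{ab}=f_b(x_a)$. Each column of $\Db^*$ is a slice. Multiplying \eqref{eq:oracle} for column $b$ by $\nu_b$ and summing gives $\ip{\nabla\Psi(\Wb)}{\Vb-\Db^*}_\nu\le0$. By convexity,
\[
\ip{\nabla\Psi(\Wb)}{\Vb-\Wb}_\nu\le\ip{\nabla\Psi(\Wb)}{\Db^*-\Wb}_\nu\le\Psi(\Db^*)-\Psi(\Wb).
\]
Also $\|\Vb-\Wb\|_\nu\le2G$. The gap $e_s=\Psi(\Wb)-\Psi(\Db^*)$ therefore satisfies
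\[
e_{s+1}\le(1-\beta_s)e_s+2\alpha nG^2\beta_s^2 .
\]
Since $\beta_0=1$ and $(s+1)/(s+2)^2\le1/(s+3)$, induction gives $e_s\le8\alpha nG^2/(s+2)$ for $s\ge1$. After $n^2$ iterations,
\[
\hR(\Db)+\frac{\alpha n}2\|\Db-\Wb\|_\nu^2\le\hR(\Db^*)+\frac{8\alpha G^2}n .
\]
This proves the first claim. Margins of matrices in $\cE$ lie in $[-4,4]$, so $\hR(\Db^*)-\hR(\Db)\le8\alpha$. The second claim follows because $G^2\le n$. \qed

Exact solutions of \eqref{eq:P} are not needed. By strong convexity, a feasible point with objective within $\alpha n^{-3}$ of the optimum gives the gradient to within $\sqrt2\alpha/n$. This adds at most $C\alpha G/n$ to the final gap, and only changes the constants.

\subsection{Proof of Proposition~\ref{prop:gen}}

We first control the effect of varying one item. For $p\in\{1,2,3\}$ and a pair $\mathbf z=(z,z')$, let $\lambda_{p,\mathbf z}(x,u)$ be $\lambda(\,\cdot\,;u)-\ell(0)$, evaluated at the triplet with $x$ in position $p$ and $z,z'$ in the other positions. This function is $\alpha$-Lipschitz in $u$ and vanishes at $u=0$. Define
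\[
Z_k(r,p,\mathbf z)=\sup_{g\in r\cC}\Big|\int\lambda_{p,\mathbf z}(x,g(x))\,(\mu_k-\mu)(dx)\Big| .
\]

\begin{lemma}\label{lem:one}
Let each of $z,z'$ be either a fixed point of $\cX$ or a sample item with a fixed index. There is an absolute constant $C_0$ such that, for $k\le n$ and $r>0$,
\[
\E Z_k(r,p,\mathbf z)\le C_0\alpha r\rho_k,\qquad
\E\big(Z_n(r,p,\mathbf z)-C_0\alpha r\gamma\big)_+\le2\alpha rGn^{-4}.
\]
\end{lemma}

\begin{proof}
The integrand is bounded by $\alpha rG$. With $\mathbf z$ held fixed, changing one item in $\mu_k$ therefore changes $Z_k$ by at most $2\alpha rG/k$. Replace the at most two items of $\mu_k$ that are used in $\mathbf z$ by independent copies, and call the resulting supremum $Z_k'$. Then $|Z_k-Z_k'|\le4\alpha rG/k\le4\alpha r\rho_k$.

The new sample is independent of $\mathbf z$. Symmetrization and contraction give $\E[Z_k'\mid\mathbf z]\le4\alpha r\rho_k$, which proves the first bound. By bounded differences, $Z_n'$ exceeds its conditional mean by more than $\alpha rG\sqrt{8\log n/n}$ with probability at most $n^{-4}$. The second bound follows from \eqref{eq:gamma} and $Z_n\le2\alpha rG$.
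\end{proof}

\textbf{From the observed triplets to the pool.} Given the items, the labeled index triples are independent, and $\hR(\Db')$ has mean $R_N(\Db')$ for each fixed $\Db'\in\cE$. By symmetrization and contraction,
\[
\E\sup_{\Db'\in\cE}\big(R_N(\Db')-\hR(\Db')\big)
\le\frac{2\alpha}m\E\sup_{\Db'\in\cE}\sum_t\epsilon_t(\Db'_{h_ti_t}-\Db'_{h_tj_t})
\le\frac{4\alpha}m\E\sup_{\Db'\in\cE}\sum_t\epsilon_t\Db'_{h_ti_t}.
\]
Write $\Db'_{ab}=q'_a+q'_b-2\ip{v'_a}{v'_b}$ with $\|v_a'\|^2\le q_a'\le1$. This entry is the inner product of $(q'_a,1,\sqrt2v'_a)$ and $(1,q'_b,-\sqrt2v'_b)$, both of norm at most $2$. By Grothendieck's inequality, the last supremum is at most $8\max_{s,s'\in\{\pm1\}^N}\sum_t\epsilon_ts_{h_t}s'_{i_t}$. The expected maximum is at most $\sqrt{2m\log4^N}$. Thus
\begin{equation}\label{eq:step1}
\E[R_N(\Db)-\hR(\Db)]\le C\alpha\sqrt{N/m}.
\end{equation}

\textbf{From the pool to all $n$ items.} Put $\Ub=\Wb-\Db$. For $k\in\{N,n\}$ and $a\le k$, we have $1/k\le2\nu_a$. Proposition~\ref{prop:opt} therefore gives
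\begin{equation}\label{eq:resid}
\Big(\frac1{kk'}\sum_{a\le k,\,b\le k'}\Ub_{ab}^2\Big)^{1/2}\le\frac C{\sqrt n}\qquad\text{for }k,k'\in\{N,n\}.
\end{equation}
Pass from $R_N(\Db)$ to $R_n(\Db)$ in three steps, enlarging the range of $h$, then $i$, then $j$ from $[N]$ to $[n]$. In the respective steps, replace the margin $\Db_{hi}-\Db_{hj}$ by
\[
g_i(x_h)-g_j(x_h),\qquad g_h(x_i)-\Db_{hj},\qquad \Db_{hi}-g_h(x_j).
\]
Since $\Db$ is symmetric, the errors are at most $|\Ub_{hi}|+|\Ub_{hj}|$, $|\Ub_{ih}|$ and $|\Ub_{jh}|$. By \eqref{eq:resid}, each replacement changes the two averages being compared by at most $C\alpha/\sqrt n$.

In a given step $p$, fix the two indices whose ranges do not change, and let $\mathbf z$ be their items. The new margin is a member of $5\cC$ evaluated at the remaining item. The averages of the loss over $[N]$ and over $[n]$ thus differ by at most $Z_N(5,p,\mathbf z)+Z_n(5,p,\mathbf z)$. The member of $5\cC$ depends on the data and on the fixed indices, which is allowed because $Z_k$ is a supremum. Averaging over the fixed indices and applying Lemma~\ref{lem:one} gives
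\[
\E[R_n(\Db)-R_N(\Db)]\le C\alpha(\rho_N+\rho_n+n^{-1/2}).
\]
Add \eqref{eq:step1} and use $n^{-1/2}\le\rho_n$. \qed

\subsection{Proof of Proposition~\ref{prop:ext}}

After centering, $\sum_av_a=0$, $0\le q_a\le4$ and $\mathrm{tr}\,\Sigma\le1$. Hence the orthogonal projection $P=\Sigma^+\Sigma$ has rank at most $1/\gamma$, and $\hF$ takes values in its range. For every vector $u$,
\begin{equation}\label{eq:coef}
\frac1n\sum_b\ip{u}{\Sigma^+v_b}^2=\ip{u}{\Sigma^+u}\le\frac{\|u\|^2}\gamma .
\end{equation}
Since $g_b-q_b\in5\cC$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:member}
\hq\in5\cC,\qquad \ip{u}{\hF(\cdot)}\in\frac{5\|u\|}{2\sqrt\gamma}\,\cC .
\end{equation}
In particular, $|\hq|\le5G$ and $\|\hF\|^2\le7G^2/\gamma$ everywhere, so $\hD$ is a Hilbertian metric. Its margin is
\[
\hDelta(x,x',x'')=\hq(x')-\hq(x'')-2\ip{\hF(x)}{\hF(x')-\hF(x'')}.
\]
Write $R_n(\hD)$ for $R_n$ evaluated at the matrix $(\hD(x_a,x_b))_{a,b}$.

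\textbf{On the sample.} We have $g_b(x_a)-q_b=q_a-2\ip{v_a}{v_b}+\Ub_{ab}$. Substituting this and using $\sum_bv_b=0$ gives
\[
\hq(x_a)=q_a+\frac1n\sum_b\Ub_{ab},\qquad \hF(x_a)=Pv_a+\zeta_a,\qquad \zeta_a=-\frac1{2n}\sum_b\Ub_{ab}\Sigma^+v_b .
\]
By \eqref{eq:coef}, $\|\zeta_a\|^2\le\frac1{4\gamma n}\sum_b\Ub_{ab}^2$. Together with \eqref{eq:resid} and \eqref{eq:basic}, this yields
\begin{equation}\label{eq:insample}
\frac1n\sum_a|\hq(x_a)-q_a|\le C\gamma,\qquad\frac1n\sum_a\|\zeta_a\|^2\le C\gamma .
\end{equation}
The eigenvalues of $\Sigma$ discarded by $P$ are below $\gamma$ and sum to at most $1$. Therefore
\[
\frac1{n^2}\sum_{a,b}\ip{(I-P)v_a}{(I-P)v_b}^2=\mathrm{tr}\big((I-P)\Sigma^2\big)\le\gamma .
\]
Expanding the inner products shows that the average of $|\ip{\hF(x_a)}{\hF(x_b)}-\ip{v_a}{v_b}|$ over $a,b$ is at most $C\sqrt\gamma$. Consequently,
\begin{equation}\label{eq:fidelity}
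|R_n(\hD)-R_n(\Db)|\le C\alpha\sqrt\gamma .
\end{equation}

\textbf{Size of the extension.} Put $H=1+|\hq|+\|\hF\|$. By \eqref{eq:insample}, $\int H\,d\mu_n\le C$. To obtain a bound under $\mu$, let
\[
Z_0=\sup_{g\in\cC}\Big|\int|g|\,d(\mu-\mu_n)\Big| .
\]
Symmetrization and contraction give $\E Z_0\le4\rho_n$, and bounded differences give $\mathrm{Var}\,Z_0\le G^2/n$. Hence $\E Z_0^2\le C\gamma^2$. Let $\xi$ be standard Gaussian on the range of $P$. Then $\|\hF(x)\|=\sqrt{\pi/2}\,\E_\xi|\ip{\xi}{\hF(x)}|$ and $\E_\xi\|\xi\|\le\gamma^{-1/2}$. Applying \eqref{eq:member} with $u=\xi$ gives $\int H\,d(\mu-\mu_n)\le CZ_0/\gamma$. It follows that
\begin{equation}\label{eq:H}
\E\Big(\int H\,d\mu+\int H\,d\mu_n\Big)^2\le C .
\end{equation}

\textbf{From the sample to new items.} Fix two arguments of $\hDelta$ at $\mathbf z=(z,z')$. In the remaining argument, $\hDelta$ has the form $\tau\hq+\ip{u}{\hF}+\tau'$, where $\tau\in\{0,\pm1\}$ and $\|u\|+|\tau'|\le CH(z)H(z')$. By \eqref{eq:member}, this function lies in $r(\mathbf z)\cC$ for a positive integer
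\[
r(\mathbf z)\le C H(z)H(z')/\sqrt\gamma .
\]
Since $H\le CG/\sqrt\gamma$, \eqref{eq:basic} shows that $r(\mathbf z)\le C_1n$ always holds, for an absolute constant $C_1$. Define
\[
Y(p,\mathbf z)=\sum_{1\le r\le C_1n}\big(Z_n(r,p,\mathbf z)-C_0\alpha r\gamma\big)_+ ,
\]
where the sum is over integers. For $\mathbf z$ as in Lemma~\ref{lem:one}, we have $\E Y(p,\mathbf z)\le C\alpha G/n^2\le C\alpha\gamma$.

Pass from $R_n(\hD)$ to $R(\hD)$ by replacing $\mu_n$ with $\mu$ in one position at a time. The change in position $p$ is at most the integral of
\[
Z_n(r(\mathbf z),p,\mathbf z)\le C\alpha\sqrt\gamma\,H(z)H(z')+Y(p,\mathbf z)
\]
over $\mathbf z$, under a product measure with each factor equal to $\mu$ or $\mu_n$. By \eqref{eq:H} and Fubini's theorem, the expectation of this integral is at most $C\alpha\sqrt\gamma$. Summing over $p$ and adding \eqref{eq:fidelity} proves the proposition. \qed

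\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $D^*\in\cM$. A random index triple has a repeated index with probability at most $3/N$. Otherwise its items have law $\mu^3$. Losses of $D^*$ vary by at most $8\alpha$, so $\E\hR(\Db^*)\le R(D^*)+24\alpha/N$. Propositions~\ref{prop:ext}, \ref{prop:gen} and~\ref{prop:opt} now give
\[
\E R(\hD)\le R(D^*)+C\alpha\Big(\sqrt\gamma+\rho_N+\rho_n+\sqrt{N/m}+G^2/n+1/N\Big).
\]
We have $\rho_n\le\sqrt\gamma$, $G^2/n\le\sqrt\gamma$ and $1/N\le\rho_N$. The algorithm does not depend on $D^*$, so we may take the infimum over $D^*\in\cM$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We hide a sign vector that the oracle reveals only when a query is correlated with it. The main task is to show that the labels do not let the learner construct such a query. We use the following lemma, whose proof follows \cite{BB19}.

\begin{lemma}\label{lem:ising}
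Let $f\in\{\pm1\}^M$ have law proportional to $\exp(\frac12f^T\Jb f)$, where $\Jb$ is symmetric and $\|\Jb\|\le1/4$. Then $\Pr(|\ip wf|>\sqrt\kappa)\le2e^{-\kappa/4}$ for every unit vector $w$.
\end{lemma}

\begin{proof}
Adding $I/4$ to $\Jb$ does not change the law, so we may assume $0\preceq\Jb\preceq I/2$. For $v\in\R^M$, consider the joint law of $(f,\xi)$ proportional to
\[
\exp\big(-\|\xi\|^2/2+\ip{\Jb^{1/2}\xi+v}{f}\big).
\]
Its $f$-marginal is the original law tilted by $e^{\ip vf}$. Given $\xi$, the coordinates of $f$ are independent with means $\tanh((\Jb^{1/2}\xi+v)_a)$. Hence $\mathrm{Var}(\ip wf\mid\xi)\le1$, and $\varphi(\xi)=\E[\ip wf\mid\xi]$ satisfies $\|\nabla\varphi\|^2\le1/2$.

Up to a constant, the negative log-density of $\xi$ is $\|\xi\|^2/2-\sum_a\log\cosh((\Jb^{1/2}\xi+v)_a)$. Its Hessian is at least $I-\Jb\succeq I/2$. By Brascamp--Lieb, $\mathrm{Var}\,\varphi(\xi)\le1$. Thus $\ip wf$ has variance at most $2$ under every tilt.

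Under the original law, $\tau\mapsto\log\E e^{\tau\ip wf}$ therefore has second derivative at most $2$. Its derivative at zero vanishes by symmetry. So it is at most $\tau^2$, and Chernoff's bound gives the claim.
\end{proof}

\textbf{The class and the oracle.} Let $\cX=[M]$, where $M$ is sufficiently large in terms of $N$ and $m$. Draw $f\in\{\pm1\}^M$ uniformly. Let $\cM$ consist of
\[
D_A(x,x')=\frac{1-f(x)f(x')}2,\qquad D_B(x,x')=1+\frac{f(x)+f(x')}2 .
\]
These are bounded Hilbertian metrics, with $(F,q)=(f/2,1/4)$ and $(F,q)=(0,(1+f)/2)$. Their slices lie in
\[
\cG=\big\{g+\tau:\ \tau\in[0,3/2],\ \ g\in\R^M\text{ with }\|g\|_2\le\sqrt\kappa/2\text{ or }g=\pm f/2\big\}.
\]
We may take $G=2\sqrt\kappa$. Since $\E\|\sum_{a\le k}\epsilon_ae_{x_a}\|_2\le\sqrt k$, the Rademacher complexity of $\cG$ is at most $(\sqrt\kappa/2+2)/\sqrt k$. This gives $\rho_k\le6\sqrt{\kappa/k}$.

After merging repeated points, a query is a vector $w\in\R^M$. Call it a \emph{hit} if $|\ip wf|>\sqrt\kappa\|w\|_2$. The oracle takes $\tau=3/2$ if $\sum_xw_x>0$, and $\tau=0$ otherwise. On a hit, it takes $g=\mathrm{sign}(\ip wf)f/2$. Otherwise it takes the \emph{default} $g=\sqrt\kappa\,w/(2\|w\|_2)$, with $g=0$ if $w=0$. This is an exact maximizer over $\cG$, so \eqref{eq:oracle} holds. Default answers do not depend on $f$.

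\textbf{The labels.} We use two random problems, each with a parameter $\theta\in(0,1/2]$ chosen below.
\begin{itemize}
\item In problem A, let $S=f(x_h)(f(x_j)-f(x_i))/2$, which is the margin of $D_A$. The label has mean $\theta S$.
\item In problem B, let $S=(f(x_i)-f(x_j))/2$, which is the margin of $D_B$. Given $f$, draw $\sigma\in\{\pm1\}^M$ with independent coordinates of means $\theta f(x)$. The label has mean $(\sigma(x_i)-\sigma(x_j))/2$.
\end{itemize}
The family consists of all realizations of these problems. It suffices to bound the excess risk averaged over $f$ and $\sigma$.

\textbf{A learner without a hit fails.} Define the \emph{blind run} by giving the learner default answers to all its queries. Its queries and output depend only on the data and its random seed, which includes any unlabeled items. The real run agrees with the blind run unless some blind query is a hit.

Suppose that, with probability at least $15/16$ over the data,
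\begin{equation}\label{eq:posterior}
\Pr\big(|\ip wf|>\sqrt\kappa\ \big|\ \text{data}\big)\le2e^{-\kappa/8}\qquad\text{for all unit vectors }w .
\end{equation}
A union bound over at most $e^{\kappa/8}/32$ blind queries then gives $\Pr(\text{some hit})\le1/8$.

Call a test triplet \emph{new} if its items are distinct and do not occur among the pool items or, in the fresh design, the training items. Condition on $f$, the data, the seed and a new test triplet. This fixes the learner's margin $\hDelta$, and in both problems the test label has conditional mean $\theta S$. Since $S\in\{0,\pm1\}$, the margin $S$ minimizes the conditional hinge loss, with value $1-\theta|S|$. Any margin with $S\hDelta\le0$ has conditional loss at least $1-\theta S\hDelta\ge1$. So the conditional excess loss is at least $\theta\,\mathbf 1\{S\neq0,\ S\hDelta\le0\}$. On triplets that are not new, it is at least $-2$.

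Given the data, the seed and a new test triplet, the three test values of $f$ are independent and uniform. Hence $S$ takes each of the values $\pm1$ with probability $1/4$, independently of the blind margin. The averaged excess risk of the real run is therefore at least
\begin{equation}\label{eq:excess}
\theta\Big(\frac14\Pr(\text{new})-\frac18\Big)-2\Pr(\text{not new})\ \ge\ \frac\theta{16}
\end{equation}
for large $M$. It remains to establish \eqref{eq:posterior} for suitable values of $\theta$.

\textbf{Problem B, pooled design.} Take $\theta=\frac12\min\{1,\sqrt{\kappa/N}\}$. Condition on the data and also on the values of $\sigma$ on the pool. The labels then carry no further information about $f$. The coordinates of $f$ are independent, with means $\theta\sigma(x)$ on the pool and zero elsewhere. The mean vector has norm at most $\theta\sqrt N\le\sqrt\kappa/2$. Hoeffding's inequality gives \eqref{eq:posterior}.

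\textbf{The posterior in problem A.} For large $M$, the drawn items are distinct with probability at least $31/32$. Condition on such items and identify them with their indices. Put $\theta_1=\mathrm{artanh}\,\theta\le2\theta$ and $\theta_2=-\frac12\log(1-\theta^2)\le\theta^2$. Then
\[
\log(1+\theta yS)=\theta_1yS-\theta_2S^2,\qquad S^2=\frac{1-f(x_i)f(x_j)}2 .
\]
Let $\Bb_{ab}=e_ae_b^T+e_be_a^T$. The posterior law of $f$ is proportional to $\exp(\frac12f^T\Jb f)$, where
\[
\Jb=\sum_{t=1}^m\Jb_t,\qquad \Jb_t=\frac{\theta_1y_t}2(\Bb_{h_tj_t}-\Bb_{h_ti_t})+\frac{\theta_2}2\Bb_{i_tj_t}.
\]
The matrix $\Jb$ is determined by the data. By Lemma~\ref{lem:ising}, it is enough to show that $\|\Jb\|\le1/4$ with probability at least $31/32$.

\textbf{Problem A, fresh design.} The matrices $\Jb_t$ occupy disjoint diagonal blocks. With $\theta=1/5$, we get $\|\Jb\|\le\theta_1+\theta_2/2<1/4$. Now \eqref{eq:excess} proves part (b).

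\textbf{Problem A, pooled design.} Condition also on $f$, so that the $\Jb_t$ are independent. They are supported on the $N\times N$ block of the pool. Each label has conditional mean at most $\theta$ in absolute value. Hence every entry of $\E\Jb_t$ is at most $C\theta^2/N^2$ in absolute value, and $\|\E\Jb\|\le C\theta^2m/N$.

The products $\epsilon_ty_t$ are uniform signs independent of the indices. Symmetrization and the triangle inequality thus give
\[
\E\|\Jb-\E\Jb\|\le C\theta\,\E\|\Xb\|,\qquad \Xb=\sum_{t=1}^m\epsilon_te_{h_t}e_{i_t}^T .
\]
By Jensen's inequality, $\E\|\Xb\|$ is at most $\sqrt{\pi/2}$ times the same expectation with standard Gaussians in place of the signs. Given the indices, that Gaussian matrix has independent entries of variances $n_{ab}=\#\{t:(h_t,i_t)=(a,b)\}$, so \eqref{eq:bvh} applies.

For $K$ binomial variables of mean $u$, independent or not, the moment generating function bounds the expected maximum by $(\log K+u(e^\tau-1))/\tau$ for every $\tau>0$. Use $\tau=1$ for the row and column sums, whose mean is $m/N$. Use $\tau=\log N$ for the entries, whose mean is $m/N^2$. With $r=m/N+\log N\ge1$, each of the three terms inside \eqref{eq:bvh} has expectation at most $2r$. Therefore
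\[
\E\|\Jb\|\le C(\theta\sqrt r+\theta^2r).
\]
Take $\theta=c/\sqrt r$ with $c$ small enough. Markov's inequality gives $\Pr(\|\Jb\|>1/4)\le1/32$.

Thus \eqref{eq:excess} holds in the pooled design both with $\theta=\frac12\min\{1,\sqrt{\kappa/N}\}$ and with $\theta=c\sqrt{N/(m+N\log N)}$. The larger of the two bounds proves part (a). \qed

\subsection{Proof of Theorem~\ref{thm:net}}

\textbf{Part (a).} Since $\|F(z)\|\le1$, every slice of $\cM_\Lambda$ has the form $\tau+x^TAx$, where $|\tau|\le4\Lambda$ and $A$ is symmetric with nuclear norm at most $2\Lambda$. Such a function is a convex combination of members of
\[
\cG=\big\{x\mapsto\tau\pm2\Lambda\ip ux^2:\ |\tau|\le4\Lambda,\ \|u\|=1\big\}.
\]
Maximizing over $\cG$ therefore gives a regression oracle. To do so, choose $\tau=\pm4\Lambda$ according to the sign of $\sum_aw_a$, and take for $u$ an eigenvector of $\sum_aw_az_az_a^T$ whose eigenvalue has the largest absolute value. Remark~\ref{rem:oracle} covers numerical error.

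We may take $G=6\Lambda d$. We have $\|xx^T\|\le d$ and $\E(xx^T)^2\preceq dI$, so matrix Bernstein gives
\[
\rho_k\le C\Lambda\Big(\sqrt{\frac{d\log2d}k}+\frac{d\log2d}k\Big).
\]
Apply Theorem~\ref{thm:upper} with $N=\lceil C\Lambda^2\varepsilon^{-2}d\log2d\rceil$, $m=\lceil CN/\varepsilon^2\rceil$ and $\gamma=c\varepsilon^2$. Condition \eqref{eq:gamma} holds for $n$ of order $\Lambda^2d^2\varepsilon^{-4}$, up to a logarithmic factor. For either loss, \eqref{eq:P} can be solved to the required accuracy in polynomial time.

\textbf{Part (b).} Let $\mu$ be the law of $x(a,b)=\frac{\sqrt d}2(e_a+e_b)$, with $a,b$ independent and uniform in $[d]$, and let $\cX$ be its support. Then $\|x\|^2\le d$ and $\E xx^T=\frac12I+\frac1{2d}\mathbf 1\mathbf 1^T\preceq I$. For $\sigma\in\{\pm1\}^d$, put
\[
f(x)=2\ip{\sigma/\sqrt d}{x}^2-1,\qquad\text{so that}\qquad f(x(a,b))=\sigma_a\sigma_b .
\]
The network $F=(f/2,\sqrt3/2)$ has unit-norm outputs. Its weights are $c_0=(-1/2,\sqrt3/2)$, $c_1=(1,0)$ and $u_1=\sigma/\sqrt d$, so it defines a metric $D^*\in\cM_2$. The margin of $D^*$ is $S=f(x_h)(f(x_j)-f(x_i))/2$.

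Convert a 4-XOR sample with indices $a_1,\dots,a_4$ and sign $s$ into a labeled triplet as follows. Set $x_h=x(a_1,a_2)$ and toss a fair coin. On heads, set $x_j=x(a_3,a_4)$, draw $x_i\sim\mu$, and set $y=s$. On tails, set $x_i=x(a_3,a_4)$, draw $x_j\sim\mu$, and set $y=-s$. In either case the triplet has law $\mu^3$, so it is independent of the coin. Planted samples thus give fresh triplets whose labels have mean $S/2$. Null samples give independent uniform labels.

In the planted case, $R(D^*)=1-\frac12\E S^2=\frac34+\frac14\bar\sigma^4$, where $\bar\sigma=\frac1d\sum_a\sigma_a$. Its average over $\sigma$ is $3/4+o(1)$. A learner with expected excess risk at most $1/8$ therefore has average risk at most $7/8+o(1)$. Let $\hDelta$ be its margin clipped to $[-1,1]$, or zero if it exceeds its time bound. Clipping does not increase the hinge loss. On one further converted sample, we thus have $\E[y\hDelta]\ge1/8-o(1)$. In the null case, $\E[y\hDelta]=0$.

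Accepting with probability $(1+y\hDelta)/2$ distinguishes the two cases with advantage $1/16-o(1)$. This takes polynomial time and uses $d^{2-\delta}+1$ samples, contradicting Assumption~\ref{ass:xor}. \qed

\section{Discussion}

The setting of Jain et al.\ \cite{JMN17} reuses a fixed set of items and measures risk on that set. The setting of Tatli et al.\ \cite{TCM25} never reuses an item and measures risk on new ones. We keep the latter risk and treat the amount of reuse as a parameter. For the Schatten norm balls of \cite{TCM25}, the bounds in that paper have a better dependence on $m$ than Theorem~\ref{thm:upper}, and reuse is unnecessary. Their program optimizes over the whole class directly. Theorem~\ref{thm:lower} shows that this ability cannot be obtained from regression alone.

Our proof also differs from the analysis of pooled tuples in \cite{HL25}, which decouples them into independent tuples and bounds the complexity of the class on those. That route cannot give Theorem~\ref{thm:upper}. For an example, let $\mu$ have no atoms. Take all metrics with $q\equiv1$ and $F(x)\in\{0,\pm e_1,\pm e_2,\dots\}$, where each direction is used by at most three points. Every slice equals $2$ outside three points, so $\rho_k=O(k^{-1/2})$. On any number of fresh triplets, however, the choice $F(x_{h_t})=e_t$ and $F(x_{j_t})=-F(x_{i_t})=y_te_t$ gives margin $4y_t$ on every triplet, while its true risk is $\ell(0)$. Uniform convergence on independent triplets therefore fails for a class to which Theorem~\ref{thm:upper} applies.

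\end{document}
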